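# A Sharp Threshold for Convergence in Trade Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long agents on a network need to reach equilibrium when they meet at random and trade to minimize their risks. The risk measures are differentiable and strictly convex, with no bounds on curvature, and the agents' demands respond to prices within a factor $\kappa$ of one another. For a fixed number $d\ge2$ of risky securities and a random $\Delta$-regular network on $N$ agents, with $\Delta\ge3$ fixed, the worst-case time has a sharp threshold at $\kappa=\Delta-1$. Below it, $\Theta(N\log(N/\varepsilon))$ bilateral trades reduce the expected surplus to a fraction $\varepsilon$ of its initial value. Halving the surplus can take $\Omega(N\log^2N)$ trades at the threshold and $N^{1+\Omega(1)}$ trades above it. On connected graphs of bounded degree, for any fixed $\kappa>1$ and $d\ge2$, the worst-case time is exponential in the diameter. Finally, we show that trading in groups can replace similarity. If every type of agent makes up a constant fraction of the market, uniformly random groups of $d+1$ agents need $O(N\log(N/\varepsilon))$ trades, however different the types are.

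## 1 Introduction

A decentralized market has no auctioneer. Its participants meet their neighbors and make the deals available to them, and equilibrium prices have to emerge from these meetings. Whether equilibrium describes such a market depends on how many meetings this takes.

Frongillo and Reid (2014) gave a model in which the question is precise. Agents evaluate their holdings with convex risk measures, and each meeting reallocates holdings to minimize the total risk of those present. By viewing this process as randomized coordinate descent, they bounded the remaining surplus by $O(1/t)$, with a constant involving the smoothness of the risks and the size of a level set. They related this bound to the algebraic connectivity $\lambda_2$ of the network, and asked whether the rate could be made geometric.

Geometric rates are known under curvature assumptions. For smooth, strongly convex risks with condition number $\kappa$, the analysis of Necoara, Nesterov and Glineur (2015) gives $O(\kappa|E|\lambda_2^{-1}\log(1/\varepsilon))$ trades on a graph with edge set $E$. Dudík et al. (2017) give local rates for prediction markets in terms of Hessians at equilibrium. These results suggest that differences between agents cost a constant factor and that $\lambda_2$ accounts for the rest. However, a risk measure is Lipschitz, so it is never strongly convex globally, and it may be close to piecewise linear.

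We remove the curvature bounds and compare the agents only with one another, at equal prices. Our condition is relative smoothness and relative strong convexity (Bauschke, Bolte and Teboulle 2017; Lu, Freund and Nesterov 2018), applied to the agents' penalty functions. We prove three results.

1. On a random $\Delta$-regular network with a fixed number $d\ge2$ of risky securities, logarithmically many trades per agent suffice for all $\kappa$-similar markets **if and only if $\kappa<\Delta-1$** (Theorem 1). Below the threshold the rate is global, geometric and otherwise independent of the risk measures.
2. On graphs of bounded degree, with fixed $\kappa>1$ and $d\ge2$, the worst-case time is exponential in the diameter (Theorem 2). On a path, agents who differ by one percent can need exponentially many trades, even in the best order.
3. Trading in groups gives logarithmic convergence without similarity, provided the groups are large enough, mix well, and are not dominated by one member (Theorem 3).

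Several ideas come from earlier work. In terms of prices, bilateral trade is the pairwise equalizing algorithm of Lu et al. (2010), whose Lyapunov function is our total regret at the equilibrium price. For identical agents it is the averaging process, whose representation by coupled tokens is described by Aldous and Lanoue (2012). Caputo, Quattropani and Sau (2026) and Yao and Zhang (2026) analyze averaging on random regular graphs, the latter using the universal cover as we do. In our setting the tokens follow controlled walks, in the spirit of Azar et al. (1996), and $\Delta-1$ is the critical bias for a walk on the $\Delta$-regular tree (Lyons 1990). Lemma 3 is a variant of the exploratory distributions of Bubeck and Eldan (2016) and Lattimore (2020).

## 2 Setting

Let $\Omega$ be a finite set of outcomes, and let $\phi:\Omega\to\mathbb R^d$ give the payoffs of $d$ risky securities. We assume that $\Pi=\mathrm{conv}\,\phi(\Omega)$ has nonempty interior $\Pi^\circ$, whose points are *prices*. Cash is one further security, so there are $k=d+1$ in all. By cash invariance, cash transfers affect neither risky holdings nor surplus. We therefore omit cash, and our results hold however the gains from a trade are divided.

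### 2.1 Risk Measures

Each of $N\ge2$ agents has a position $r_i\in\mathbb R^d$ and a convex risk measure
$$\rho_i(r)=\sup_{\pi\in\Pi^\circ}\ \langle\pi,-r\rangle-\alpha_i(\pi),$$
where $\alpha_i$ is her *penalty function*. We keep the regularity assumptions of Frongillo and Reid: $\rho_i$ is differentiable and strictly convex, and the marginal prices $-\nabla\rho_i(r)$ are dense in $\Pi$. By Rockafellar (1970, Theorem 26.5), this is equivalent to $\alpha_i$ being differentiable and strictly convex on $\Pi^\circ$, with $|\nabla\alpha_i|\to\infty$ at the boundary. Additive constants play no role.

### 2.2 Similar Agents

At price $\pi$, agent $i$ demands the position $-\nabla\alpha_i(\pi)$. The curvature of $\alpha_i$ is thus the liquidity she supplies. Write $\alpha\preceq\alpha'$ when $\alpha'-\alpha$ is convex.

**Definition 1.** Agents $i$ and $j$ are *$\kappa$-similar* if $\alpha_i\preceq\kappa\alpha_j$ and $\alpha_j\preceq\kappa\alpha_i$. A market is $\kappa$-similar if every pair of its agents is.

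For smooth penalties this says that $\nabla^2\alpha_i(\pi)\preceq\kappa\nabla^2\alpha_j(\pi)$ for all $i,j,\pi$. Curvature may vary without bound between prices and between directions. A simple example is $\rho_i(r)=b_i\rho(r/b_i)$, with any base risk $\rho$ and $b_i\in[1,\kappa]$.

## 3 Trade Dynamics

The *surplus* of a group $S$ is
$$\Phi_S(r)=\sum_{i\in S}\rho_i(r_i)-\min\Big\{\sum_{i\in S}\rho_i(r_i'):\sum_{i\in S}r_i'=\sum_{i\in S}r_i\Big\},$$
and $\Phi=\Phi_{[N]}$. A *trade on $S$* moves its members to the minimizer, which lowers $\Phi$ by $\Phi_S$. The minimizer is unique and gives all members a common marginal price (Frongillo and Reid 2014, Theorem 2). Conversely, by convexity, any reallocation with a common marginal price is the minimizer.

The *edge dynamic* on a simple graph $G$ trades on an independent uniform edge at each step. We write $r^t$ for the positions after $t$ trades, and call $|E|$ trades a *round*.

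**Definition 2.** For $0<\varepsilon\le1/2$, the *convergence time* $\tau_d(G,\kappa,\varepsilon)$ is the least $t$ such that $\mathbb E\Phi(r^t)\le\varepsilon\Phi(r^0)$ for every $\kappa$-similar market with $d$ risky securities and every $r^0$.

**Theorem 1.** Fix $\Delta\ge3$, $\kappa\ge1$ and $d\ge2$. Let $G$ be a uniformly random $\Delta$-regular graph on $N$ vertices. With probability tending to one, the following hold, with constants depending only on $\Delta,\kappa,d$.

(a) If $\kappa<\Delta-1$, then $\tau_d(G,\kappa,\varepsilon)=\Theta(N\log(N/\varepsilon))$. More precisely, there is $c>0$ such that every market whose adjacent agents are $\kappa$-similar satisfies
$$\mathbb E\Phi(r^t)\le2N^{1/3}e^{-ct/N}\Phi(r^0)\quad\text{for all }t.$$

(b) If $\kappa=\Delta-1$, then $\tau_d(G,\kappa,1/2)=\Omega(N\log^2N)$.

(c) If $\kappa>\Delta-1$, then $\tau_d(G,\kappa,1/2)$ is $\Omega\big(N^{(1+\log_{\Delta-1}\kappa)/2}\big)$ and at most $N^{O(1)}$.

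**Theorem 2.** Let $G$ be connected, with diameter $D$ and maximum degree $\Delta$.

(a) For all $d$ and $\kappa\ge1$, we have $\tau_d(G,\kappa,\varepsilon)\le(1+\kappa)^{O(\Delta(D+\log N))}\log(1/\varepsilon)$.

(b) For $d\ge2$ and $\kappa>1$, there are a $\kappa$-similar market with $C^\infty$ risks and an initial state from which no sequence of at most $\kappa^{\lfloor D/2\rfloor}/5$ trades on edges of $G$ halves the surplus.

Since $N\le\Delta^{D+1}$ for $\Delta\ge2$, the time to halve the surplus is $e^{\Theta(D)}$ for fixed $\Delta$, $\kappa>1$ and $d\ge2$.

All our upper bounds use one quantity. The *regret* of agent $i$ at price $\pi$ is the risk she could shed by trading freely at that price:
$$g_i(\pi)=\rho_i(r_i)+\langle\pi,r_i\rangle+\alpha_i(\pi).$$
It is convex, differentiable and nonnegative, and it vanishes at her marginal price.

**Lemma 1.** Let $g_i'$ be the regrets after a trade on $S$. Then
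$$\sum_{i\in S}g_i'=\sum_{i\in S}g_i-\Phi_S,\qquad\Phi_S=\min_\pi\sum_{i\in S}g_i(\pi).$$
If $\sum_{i\in S}c_i\alpha_i$ is convex, for real $c_i$, then $\sum_{i\in S}c_ig_i'\ge0$.

*Proof.* The first identity follows from conservation of the total position. Every $g_i'$ has value and gradient zero at the common price, which gives the second. Finally, $\sum c_ig_i'$ differs from $\sum c_i\alpha_i$ by an affine function. It is therefore convex, and it has value and gradient zero at the common price. ∎

In particular, a trade between $\kappa$-similar agents leaves
$$g_i'\le\kappa g_j',\qquad g_j'\le\kappa g_i'.\tag{1}$$
At each fixed price, then, regret behaves like a mass that a trade pools, partly destroys, and splits in a ratio of at most $\kappa$.

Given a sequence of edges, let $Q(\sigma)$ be the matrix that, for each edge $\{i,j\}$ in turn, replaces both $x_i$ and $x_j$ by $\sigma(x_i+x_j)/2$.

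**Lemma 2.** Suppose adjacent agents are $\kappa$-similar, and let $\sigma=2/(1+\kappa)$. For every sequence of $t$ trades on edges,
$$\Phi(r^0)-\Phi(r^t)\ge\sum_j\inf_\pi\big(Q(\sigma)g^0(\pi)\big)_j.$$

*Proof.* By (1), each participant ends a trade with regret at least $\frac\sigma2(g_i+g_j-\Phi_{\{i,j\}})$. The factors of $Q(\sigma)$ are nonnegative, with column sums at most one. By induction $g^t\ge Q(\sigma)g^0-\Gamma$, where $\Gamma\ge0$ does not depend on $\pi$ and $\sum_j\Gamma_j\le\Phi(r^0)-\Phi(r^t)$. Evaluate coordinate $j$ at the zero of $g_j^t$, and sum over $j$. ∎

*Proof of Theorem 2(a).* Put $L=D+\lceil\log4N\rceil$, fix a vertex $v$, and run $8L$ rounds. From each vertex send a walker along a shortest path to $v$, advancing whenever its next edge is drawn. By Chernoff bounds, it fails to arrive with probability at most $e^{-L}$, and it is present at more than $16\Delta L$ trades with probability at most $e^{-L}$.

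So with probability at least $1/2$, every entry in row $v$ of $Q(\sigma)$ is at least $(1+\kappa)^{-16\Delta L}$. By Lemmas 1 and 2, at least that fraction of the surplus is then removed. Repeating this block of rounds proves the bound. ∎

Plain averaging lowers $|x|^2$ by $(x_i-x_j)^2/2$. Hence, over $T$ rounds,
$$\mathbb E|Q(1)x|^2\le e^{-\lambda_2T/2}|x|^2\qquad\text{whenever }\textstyle\sum_ix_i=0.\tag{2}$$
After $O(\lambda_2^{-1}\log N)$ rounds, all entries of $Q(1)$ therefore exceed $1/(2N)$ with probability at least $1/2$. When $\kappa=1$, Lemma 2 shows that the surplus is then halved. The exponential behavior in Theorem 2 is thus absent at $\kappa=1$ and present at every $\kappa>1$.

## 4 Rates via Dispersal of Regret

The proof of Theorem 1(a) has three steps.

1. At each fixed price, regret spreads out over the population.
2. If regret is spread out at a suitable distribution of test prices, local trade removes a constant fraction of the surplus.
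3. A potential function combines these facts across all scales of the surplus.

The test prices are needed because the infimum in Lemma 2 is over prices that may depend on the edges drawn, while step 1 requires a price chosen in advance.

### 4.1 A general criterion

Put $\eta=1/(432k^3)$. The following lemma is proved in Appendix A.

**Lemma 3.** Let $F$ be convex and differentiable on $\Pi^\circ$, with $\inf F=0$, and let $\ell>0$. There is a probability measure $\xi_\ell$, compactly supported in $\{F\le\ell\}$, such that every convex differentiable $h$ with $\int|h-F|\,d\xi_\ell\le\eta\ell$ satisfies $\inf h\ge-\ell/2$.

Write $\bar g=\frac1N\sum_ig_i$ and $\bar\Phi=\Phi/N$. By Lemma 1, $F=\bar g-\bar\Phi$ has minimum zero and is unchanged by trades. Fix measures $\xi_\ell$ for this $F$, with $\ell$ ranging over the integer powers of two. At a state with $\Phi>0$, write $\xi$ for the one with $\bar\Phi/2<\ell\le\bar\Phi$.

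For a random convex differentiable function $h$, Markov's inequality and Lemma 3, applied to $h-\bar\Phi$, give
$$\mathbb E\int|h-\bar g|\,d\xi\le\frac{\eta\bar\Phi}4\quad\Longrightarrow\quad\Pr\big[\inf h\ge\bar\Phi/2\big]\ge\frac12.\tag{3}$$

**Lemma 4.** Let $\nu\in\{1,2\}$. Let $V(\pi)$ be a function of the state, continuous in $\pi$, with $0\le V\le N\bar g^\nu$. Use primes for values $t_1$ trades later. Suppose that $0<c\le a\le1$ and $B\ge1$, and that at every reachable state:

(i) $\mathbb EV'(\pi)\le(1-a)V(\pi)+aB\,\bar g(\pi)^\nu$ for all $\pi$;

(ii) if $\Phi>0$ and $\int V\,d\xi\le64B\bar\Phi^\nu$, then $\mathbb E\Phi'\le(1-c)\Phi$.

Then $\mathbb E\Phi(r^t)\le2N^{1/3}e^{-ct/(12t_1)}\Phi(r^0)$.

*Proof.* Let $C=16aB/c$, and define
$$W=\sum_{\ell\le\bar\Phi}\ell^{3-\nu}\int V\,d\xi_\ell,\qquad Z=W+C\bar\Phi^3.$$
We have $\bar g\le2\bar\Phi$ on the supports of these measures, and $\sum_{\ell\le\bar\Phi}\ell^{3-\nu}(2\bar\Phi)^\nu\le8\bar\Phi^3$. Thus $W\le8N\bar\Phi^3$. A decrease in $\Phi$ only removes terms from $W$, so (i) gives
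$$\mathbb EW'\le(1-a)W+8aB\bar\Phi^3.$$

If $W\le16B\bar\Phi^3$, the term with the largest $\ell$ shows that (ii) applies. Since $\Phi'\le\Phi$, we get $\mathbb E\bar\Phi'^3\le(1-c)\bar\Phi^3$, and hence $\mathbb EZ'\le(1-c/2)Z$. If instead $W>16B\bar\Phi^3$, then $\mathbb EZ'\le Z-aW/2$ and $Z\le2aW/c$. In both cases $\mathbb EZ'\le(1-c/4)Z$.

As $C\bar\Phi^3\le Z\le NC\bar\Phi^3$, it follows that $\mathbb E[\Phi(r^{jt_1})^3]\le Ne^{-cj/4}\Phi(r^0)^3$. Jensen's inequality and the monotonicity of $\Phi$ finish the proof. ∎

### 4.2 Application to random regular graphs

Call a graph *$(\gamma,\delta)$-sparse* if every set $A$ of at most $\delta N$ vertices spans at most $(1+\gamma)|A|$ edges. We use two facts about a random $\Delta$-regular graph with fixed $\Delta\ge3$.

- For every $\gamma>0$ there is $\delta>0$ such that the graph is $(\gamma,\delta)$-sparse with probability tending to one (Hoory, Linial and Wigderson 2006, Theorem 4.16).
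- With probability tending to one, $\lambda_2\ge\Delta-2\sqrt{\Delta-1}-o(1)$ (Friedman 2008). In particular the diameter is $O(\log N)$.

For $x\in\mathbb R_+^N$ and small $\beta>0$, we measure concentration by the Lorentz norm
$$\|x\|=\int_0^\infty\Big(\frac{|\{i:x_i>s\}|}N\Big)^{1-\beta}ds.$$
This is a sum of the decreasingly sorted coordinates with decreasing weights, so it is monotone and subadditive. It lies between the mean $\bar x$ and $N\bar x$. The threshold enters through the next lemma, proved in Appendix B.

**Lemma 5.** Let $\Delta\ge3$ and $1\le\kappa<\Delta-1$. There are $\beta,\gamma>0$ and an integer $T_0$, depending only on $\Delta,\kappa$, and for every $\delta>0$ a constant $B_0=B_0(\Delta,\kappa,\delta)\ge1$, with the following property. On any $(\gamma,\delta)$-sparse $\Delta$-regular graph whose adjacent agents are $\kappa$-similar, the regrets $g'$ after $T_0$ rounds satisfy
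$$\mathbb E\|g'(\pi)\|\le\tfrac12\|g(\pi)\|+B_0\,\bar g(\pi)$$
for every initial state and every $\pi$.

*Proof of the upper bound in Theorem 1(a).* We apply Lemma 4 with $V=\|g\|$ and $\nu=1$, over blocks of $T$ rounds, where $T$ is a multiple of $T_0$. Since $\bar g$ never increases, iterating Lemma 5 gives (i) with $a=1/2$ and $B=4B_0$, for every such $T$.

For (ii), expand $Q(\sigma)=\sum_n\sigma^nQ_n$, where the $Q_n$ have nonnegative entries. Each factor of $Q(1)$ is doubly stochastic, so differentiating at $\sigma=1$ gives
$$\frac1N\sum_nn\,\mathbf 1^\top Q_n\mathbf 1=\frac{2T|E|}N=\Delta T.$$
Put $Q^-=\sum_{n\le n_0}Q_n$. The average row sum of $Q(1)-Q^-$ is then at most $\Delta T/n_0$. Let $h=(Q^-g)_J$, where $J$ is an independent uniform agent.

Fix $\pi$ and $L\ge1$, and write $g=u+v$ with $u_i=\min(g_i,L\bar g)$. At most a fraction $1/L$ of the coordinates exceed $L\bar g$, so $\bar v\le L^{-\beta}\|g\|$. Applying (2) to $u-\bar u\mathbf 1$, we find
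$$\begin{aligned}
\mathbb E|h-\bar g|&\le\mathbb E|(Q(1)u)_J-\bar u|+\mathbb E((Q(1)-Q^-)u)_J+2\bar v\\
&\le\big(Le^{-\lambda_2T/4}+L\Delta T/n_0+2L^{-\beta}\big)\|g\|.
\end{aligned}$$
Choose $L$, then $T$, then $n_0$, so that the coefficient is at most $\eta/(256B)$. These choices depend only on $\Delta,\kappa,d$.

Under the hypothesis of (ii), implication (3) applies. Since $h\ge0$, it gives $\mathbb E\inf h\ge\bar\Phi/4$. With $\sigma=2/(1+\kappa)$ we have $Q(\sigma)\ge\sigma^{n_0}Q^-$, so Lemma 2 proves (ii) with $c=\sigma^{n_0}/4$. The block length is $t_1=T\Delta N/2$, which gives the stated rate. ∎

## 5 Slow Markets

Suppose that risk tolerances fell by a factor $\kappa$ with each step away from some agent. Holdings would then be drawn back toward her. Such a market is far from $\kappa$-similar, since distant agents would differ exponentially.

We show that a $\kappa$-similar market can nevertheless imitate it. The price of a second security will identify the edge on which a trade takes place, and each agent's tolerance for the first security will depend on that price.

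We take $\Pi=[-1,1]^d$ and build penalties from
$$\Lambda(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big].$$
On $(-1,1)$ we have $0\le\Lambda\le1$, $\Lambda''\ge1$ and $(\Lambda')^2\le\Lambda''$, and $\Lambda'$ maps onto $\mathbb R$.

**Lemma 6.** Let $d\ge2$ and $1\le\kappa'<\kappa$. Let $m_i>0$ satisfy $m_i\le\kappa'm_j$ for all adjacent $i,j$. Let $x^0\in\mathbb R^N$ have sum zero, and let $x^t$ evolve by splitting $x_i+x_j$ in the ratio $m_i:m_j$ at each trade on $\{i,j\}$. For every $t_0$ and $\varepsilon>0$, there are a $\kappa$-similar market with $C^\infty$ risks and an initial state such that
$$\Big|\Phi(r^t)-\sum_i|x_i^t|\Big|\le\varepsilon$$
for every sequence of $t\le t_0$ trades on edges.

*Proof.* It suffices to treat $d=2$, since further securities can be given penalty $\Lambda$ and zero holdings. Choose $\varepsilon_1\in(0,1/2)$ with $\kappa'+2\varepsilon_1\le\kappa(1-2\varepsilon_1)$. Choose distinct $z_i\in(-1/2,1/2)$ with $\sum_iz_i^2\le\varepsilon/2$.

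*The second security.* We first construct a market with one security, in which agent $i$ starts at marginal price $z_i$. Her penalty $\Lambda_i$ will be $\Lambda$ plus a smooth compactly supported function, with $|\Lambda_i''-\Lambda''|<\varepsilon_1$. We also construct pairwise disjoint finite sets $Z_e$, containing no $z_i$, such that in every sequence of at most $t_0$ trades, each trade on $e$ clears at a price in $Z_e$.

Say that $i$ *uses* the price $z_i$ and the prices in $Z_e$ for $e\ni i$. Start with $\Lambda_i=\Lambda$ and empty sets, and process the finitely many edge sequences in order of length. The last trade of the current sequence, on $e=\{i,j\}$, clears at the solution $z$ of
$$\Lambda_i'(z)+\Lambda_j'(z)=\Lambda_i'(\tilde z_i)+\Lambda_j'(\tilde z_j),$$
where $\tilde z_i$ and $\tilde z_j$ are prices already used by $i$ and $j$ respectively.

If $z\in Z_e$, or if nobody uses $z$, put $z$ in $Z_e$. Otherwise, by disjointness, one of the two agents, say $j$, does not use $z$. Add to $\Lambda_j$ a small smooth bump that has nonzero derivative at $z$ and vanishes near every price she uses. All earlier clearing prices are preserved. The new one moves by an arbitrarily small nonzero amount, to a price nobody uses, and we put it in $Z_e$.

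Evaluating regrets at price zero shows that this market has initial surplus at most $\sum_iz_i^2\le\varepsilon/2$. Its surplus never increases.

*The full market.* Choose smooth $b_i:[-1,1]\to[1,\kappa']$ equal to $m_i/\min(m_i,m_j)$ on a neighborhood of $Z_{\{i,j\}}$, for each neighbor $j$. For small $\zeta>0$ set
$$\alpha_i(y,z)=\zeta\,b_i(z)\Lambda(y)+\Lambda_i(z).$$
Multiply its Hessian on both sides by $\mathrm{diag}(\zeta\Lambda''(y),\Lambda''(z))^{-1/2}$. The first diagonal entry becomes $b_i(z)$, and the second is within $\varepsilon_1+\zeta|b_i''|$ of one. The off-diagonal entries are at most $\sqrt\zeta|b_i'|$ in absolute value. For small $\zeta$, all eigenvalues therefore lie in $[1-2\varepsilon_1,\kappa'+2\varepsilon_1]$, uniformly in the price. So the penalties are strictly convex and pairwise $\kappa$-similar. Their gradients diverge at the boundary, and their conjugates are $C^\infty$.

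Start agent $i$ at $(x_i^0,-\Lambda_i'(z_i))$. For $z\in Z_{\{i,j\}}$ we have $b_i'(z)=0$, so her demand at price $(y,z)$ is
$$\big(-\zeta b_i(z)\Lambda'(y),\,-\Lambda_i'(z)\big).$$
Consider a trade on $\{i,j\}$. Take $z$ to be the clearing price in the one-security market, and choose $y$ so that the first demands sum to $x_i+x_j$. This common price clears both securities. By induction, the second coordinates follow the one-security market, and the first are split in the ratio $b_i(z):b_j(z)=m_i:m_j$.

Finally, $\rho_i(x,w)$ lies between $|x|+\Lambda_i^*(-w)-\zeta\kappa$ and $|x|+\Lambda_i^*(-w)$, where $*$ denotes the convex conjugate. Since $\sum_ix_i^t=0$, the surplus is within $N\zeta\kappa+\varepsilon/2$ of $\sum_i|x_i^t|$. Take $\zeta\le\varepsilon/(2N\kappa)$. ∎

For the next two proofs, choose vertices $u,v$ at distance $D$, and put $L=\lfloor D/2\rfloor$. We may assume $L\ge1$. Apply Lemma 6 with $\varepsilon=1/20$, with $x^0$ equal to $1$ at $u$, $-1$ at $v$ and zero elsewhere, and with
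$$m_i=(\kappa')^{-\min\{\mathrm{dist}(i,u),\,\mathrm{dist}(i,v),\,L\}}.$$
Let $U=\{i:\mathrm{dist}(i,u)<L\}$. Note that $\sum_i|x_i^t|\ge2\sum_{i\in U}x_i^t$.

*Proof of Theorem 2(b).* The inequalities $|x_i|\le m_i$ hold initially and are preserved by trades. An edge leaving $U$ has an outer endpoint of weight $(\kappa')^{-L}$, so any trade changes $\sum_{i\in U}x_i$ by at most $2(\kappa')^{-L}$. Hence $\sum_i|x_i^t|\ge2-4t(\kappa')^{-L}$.

Choose $\kappa'$ with $(\kappa')^L\ge0.9\kappa^L$. For $t\le\kappa^L/5$ we get $\Phi(r^t)\ge10/9-1/20$, which exceeds half of $\Phi(r^0)\le2+1/20$. ∎

*Proof of Theorem 1(b) and (c).* By linearity, $\mathbb Ex^t$ is the difference between the laws of two walks started at $u$ and $v$. When $\{i,j\}$ is drawn, a walk at $i$ crosses to $j$ with probability $m_j/(m_i+m_j)$. Define
$$\varphi(l)=\sum_{j=1}^l\sum_{n=0}^{j-1}\Big(\frac{\kappa'}{\Delta-1}\Big)^n.$$
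At distance $l\in[1,L-1]$ from its start, a walk has at least one inward edge, crossed with probability $\kappa'/(1+\kappa')$. It has at most $\Delta-1$ outward edges, each crossed with probability $1/(1+\kappa')$. Also
$$(\Delta-1)\big(\varphi(l+1)-\varphi(l)\big)-\kappa'\big(\varphi(l)-\varphi(l-1)\big)=\Delta-1.$$
Thus $\varphi$ of the distance has drift at most $\Delta/((1+\kappa')|E|)\le1/N$ per trade, and this also holds at $l=0$. Each walk therefore reaches distance $L$ within $t$ trades with probability at most $t/(N\varphi(L))$. It follows that
$$\mathbb E\sum_i|x_i^t|\ge2-\frac{4t}{N\varphi(L)},$$
and so $\tau_d(G,\kappa,1/2)\ge N\varphi(L)/5$.

Let $\kappa'\uparrow\kappa\ge\Delta-1$. In the limit, $\varphi(L)$ is at least $L^2/2$ and at least $(\kappa/(\Delta-1))^{L-1}$. Every connected $\Delta$-regular graph has $N\le3(\Delta-1)^D$, so $L\ge\frac12\log_{\Delta-1}N-2$. This proves both lower bounds. The upper bound in (c) is Theorem 2(a) with $D=O(\log N)$. ∎

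*Proof of the lower bound in Theorem 1(a).* Give everyone the penalty $\zeta\sum_l\Lambda(\pi_l)$, so that trades average positions. Let the holdings of the first security be $x=(N-1,-1,\dots,-1)$, with all other holdings zero. As $\zeta\to0$, the surplus tends to $\sum_i|x_i|$.

An agent not yet linked to agent 1 by a chronological chain of trades still holds $-1$. The expected number of such agents is at least $(N-1)(1-2/N)^t$, and also at least $N-(1+2/N)^t$. The sum $\sum_i|x_i^t|$ is at least twice their number, and it starts at $2(N-1)$. The two estimates give $\Omega(N\log(1/\varepsilon))$ and $\Omega(N\log N)$ respectively. ∎

## 6 Application to Group Trading

Lemma 4 also applies to agents who are not similar. Define the *largest liquidity share* $\omega(S)$ of a group as the least $\omega$ such that $\alpha_i\preceq\omega\sum_{j\in S}\alpha_j$ for all $i\in S$. It always lies in $[1/|S|,1]$.

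**Theorem 3.** Suppose that groups of size $s$ are drawn independently from a fixed distribution, which includes each agent with probability $q=s/N$.

(a) Let the groups be uniformly random, with $s\ge d+1$. If $\mathbb E[\omega(S)\mid i\in S]\le\omega<1$ for all $i$, then
$$\mathbb E\Phi(r^t)\le2N^{1/3}e^{-ct/N}\Phi(r^0),$$
where $c>0$ depends only on $s$ and $\omega$.

(b) Suppose that $\omega(S)\le K/s$ for every group that can be drawn. Suppose also that $\mathbb E\big(\frac1s\sum_{i\in S}x_i\big)^2\le\frac\lambda N\sum_ix_i^2$ whenever $\sum_ix_i=0$, where $\lambda\le\eta^2/(2048K)$. Then
$$\mathbb E\Phi(r^t)\le2N^{1/3}e^{-qt/48}\Phi(r^0).$$

*Proof.* Use Lemma 4 with $t_1=1$, $\nu=2$ and $V=\frac1N\sum_ig_i^2$. By Lemma 1,
$$\sum_{i\in S}(g_i')^2\le\omega(S)\Big(\sum_{i\in S}g_i\Big)^2.\tag{4}$$

For (a), expand the square in (4). The cross terms have expectation at most $s^2\bar g^2$, so $\mathbb EV'\le(1-q(1-\omega))V+qs\bar g^2$. This is (i), with $a=q(1-\omega)$ and $B=s/(1-\omega)$.

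Put $n=\lceil1024B/\eta^2\rceil$. Let $R$ be a uniform set of $\min(n,N)$ agents, and let $h$ be their average regret. Then $\mathbb E|h-\bar g|\le\sqrt{V/n}$, so (3) applies under the hypothesis of (ii). With probability at least $1/2$, the convex sets $\{g_i<\bar\Phi/2\}$ for $i\in R$ have no common point. By Helly's theorem, some $k=d+1$ of them already have none.

A uniform $s$-subset $S$ of $R$ contains those $k$ agents with probability at least $n^{-k}$, and then $\Phi_S\ge\bar\Phi/2$. Since $S$ is a uniform $s$-subset of all agents, (ii) holds with constant $1/(4Nn^k)\le a$.

For (b), inequality (4) gives $\mathbb EV'\le(1-q)V+qK(\bar g^2+\lambda V)$. So (i) holds with $a=q/2$ and $B=2K$. The average regret $h$ of the drawn group satisfies $\mathbb E|h-\bar g|\le\sqrt{\lambda V}$. Under the hypothesis of (ii), implication (3) then gives $\mathbb E\Phi_S\ge s\bar\Phi/4$, so (ii) holds with constant $q/4$. ∎

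**Remarks.** Say that two agents have the same *type* if their penalties differ by an affine function. Suppose that every type has at least $pN\ge2s$ members. Given $i\in S$, a uniform group consists entirely of her type with probability at least $(p/2)^{s-1}$, and then $\omega(S)\le1/2$. Part (a) therefore gives $O(N\log(N/\varepsilon))$ trades, with a constant depending only on $s$ and $p$, whatever the risk measures of the types are. The link between group size and the number of goods is familiar from static optimality results (Graham et al. 1976; Goldman and Starr 1982).

Part (b) covers sparse networks. For example, the node dynamic of Frongillo and Reid, with uniformly chosen nodes on a nonbipartite Ramanujan graph of degree $s-1$, has $\lambda\le5/s$.

## 7 Conclusions

Without curvature bounds, differences between agents can change the order of the convergence time. On random regular networks with at least two risky securities, they cost a constant factor exactly when $\kappa<\Delta-1$. On bounded-degree networks of large diameter, any fixed difference can be exponentially costly. These lower bounds are worst-case statements and use specially constructed risk measures.

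We have not determined the exact time at the threshold or the exact exponent above it. Our slow markets use two risky securities, and we do not know whether a threshold exists with one. It would also be interesting to know whether Theorem 1(a) holds on every Ramanujan graph.

## A Proof of Lemma 3

By scaling, assume $\ell=1$. We will average the tangent planes of $h$ against a smooth density, and integrate by parts to express the result through values of $h$ alone.

*The density.* Write $\Pi^\circ=\{s_1>0,\dots,s_n>0\}$, where the $s_j$ are affine and at most one on $\Pi$. Put $U=F-\epsilon\sum_j\log s_j$, with $\epsilon>0$ so small that $\epsilon n\le1/4$ and $\min U\le1/2$. For all $y,\pi\in\Pi^\circ$,
$$\langle\nabla U(\pi)-\nabla F(\pi),y-\pi\rangle=\epsilon\sum_j\Big(1-\frac{s_j(y)}{s_j(\pi)}\Big)\le\frac14.\tag{5}$$
Translate coordinates so that $U$ is minimized at $0$, and set
$$\psi=\big(1-4(U-U(0))\big)_+,\qquad w=\psi^k\Big/\int\psi^k.$$
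The support $C$ of $\psi$ is a compact convex subset of $\{F\le1\}$, and $\psi$ is concave on $C$. Differentiable convex functions are $C^1$ and $k\ge2$, so $w$ is $C^1$. No boundary terms arise in the integrations by parts below.

For $z\in C$ and $\pi$ in the interior of $C$, concavity gives $\langle\nabla\psi(\pi),z-\pi\rangle\ge\psi(z)-\psi(\pi)$. Consequently
$$w_z(\pi):=kw(\pi)+\langle\nabla w(\pi),z-\pi\rangle\ge0,\qquad\int w_z=k+d\le2k.$$
Take $z=0$ in the concavity inequality, multiply by $w$ and integrate. Since $\nabla(\psi w)=(k+1)w\nabla\psi$, this gives $\frac d{k+1}\int\psi w\ge1-\int\psi w$. Hence $\int\psi w\ge1/2$.

*The measure.* Define a norm on $\mathbb R^d$ by $|u|_*=\int|\langle\nabla w,u\rangle|$. For $z\in C$ we have $\langle\nabla w,z\rangle=w_z-w_0$, so $|z|_*\le4k$.

By Auerbach's lemma, there is a basis $e_1,\dots,e_d$ of unit vectors in which each coordinate of any $u$ is at most $|u|_*$ in absolute value. Then $\tilde w=\frac1d\sum_j|\langle\nabla w,e_j\rangle|$ is a probability density, and $|\langle\nabla w,u\rangle|\le d\,|u|_*\tilde w$. Let $\xi_1$ have density
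$$\frac13\Big(w+\tilde w+\frac{w_0}{k+d}\Big).$$

*The estimate.* Fix $y\in\Pi^\circ$. Choose a linear functional $\theta$ of dual norm at most one with $\theta(y)=|y|_*$. Put $\chi=1+\theta/(8k)$ and $Y=\chi(y)\ge1$. Then $\chi\in[1/2,3/2]$ on $C$, $|y|_*\le8kY$, and $\operatorname{div}\big(\chi(\pi)(y-\pi)\big)=Y-k\chi$. Define
$$I(h)=\int\chi w\,\big(h+\langle\nabla h,y-\pi\rangle\big).$$
Convexity of $h$ gives $I(h)\le h(y)\int\chi w$.

Using $F\ge0$, inequality (5), and $w\nabla U=-\nabla(\psi w)/(4(k+1))$, we obtain
$$I(F)\ge\frac1{4(k+1)}\int\psi w\,(Y-k\chi)-\frac14\int\chi w\ \ge\ \frac Y{12k}-\frac12\int\chi w.$$
Integration by parts also gives
$$I(h)-I(F)=\int(h-F)\Big[\big((2k+1)\chi-Y\big)w-\chi\langle\nabla w,y\rangle-\chi w_0\Big].$$
The three terms in brackets are bounded in absolute value by $4kYw$, $12k^2Y\tilde w$ and $3k\,w_0/(k+d)$. Their total is at most $36k^2Y$ times the density of $\xi_1$. Therefore $|I(h)-I(F)|\le36k^2Y\eta=Y/(12k)$.

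It follows that $I(h)\ge-\frac12\int\chi w$, and so $h(y)\ge-1/2$. ∎

## B Proof of Lemma 5

Fix $\pi$ and run $T$ rounds. The constants $c_0,c_1,c_2$ below are positive and depend only on $\Delta$ and $\kappa$.

*Step 1: tokens.* At a trade on $\{i,j\}$, put $\theta_i=g_i'(\pi)/(g_i'(\pi)+g_j'(\pi))$ and $\theta_j=1-\theta_i$, using $1/2$ if the denominator vanishes. By (1), both lie in $[\frac1{1+\kappa},\frac\kappa{1+\kappa}]$. They depend only on the edges drawn so far, and $g_i'\le\theta_i(g_i+g_j)$ at $\pi$.

A *token* at either endpoint is placed at $i$ with probability $\theta_i$, and otherwise at $j$. Different tokens use independent coins. Start one token at each vertex of a nonempty set $A$. Let $f_A(j)$ be the expected number that end at $j$, conditional on the edges drawn, and put $f_\emptyset=0$.

The final regret vector at $\pi$ is at most $\int_0^\infty f_{\{i:g_i>s\}}\,ds$, where $g$ is the initial one. It therefore suffices to prove
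$$\mathbb E\|f_A\|\le\tfrac12(|A|/N)^{1-\beta}+B_0|A|/N.\tag{6}$$

Let $\mu(s)=\mathbb E|\{j:f_A(j)>s\}|/|A|$. By Jensen's inequality,
$$\mathbb E\|f_A\|\le(|A|/N)^{1-\beta}\int_0^\infty\mu(s)^{1-\beta}ds.\tag{7}$$
We have $\sum_jf_A(j)=|A|$. A trade on $\{i,j\}$ raises the sum of squares of the conditional token counts $f$ by at most $f(i)^2+f(j)^2$. Hence $\mathbb E\sum_jf_A(j)^2\le e^{\Delta T}|A|$, and
$$\mu(s)\le\min\{1/s,\ e^{\Delta T}/s^2\}.\tag{8}$$

*Step 2: two tokens separate.* Start two tokens at one vertex. Lift their paths, from a common starting point, to the universal cover of $G$, which is the $\Delta$-regular tree. Let $X$ be the distance between the lifts. We bound its conditional drift per trade, multiplied by $|E|$.

- If $X\ge2$, the effects of the two tokens add. Each has one edge toward the other and $\Delta-1$ edges away, giving at least $2(\Delta-1-\kappa)/(1+\kappa)$.
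- If $X=1$, their common edge merges them with probability $\theta_i^2+\theta_j^2\le\kappa/(1+\kappa)$. Any move on the other $2(\Delta-1)$ edges raises $X$, giving at least $(2(\Delta-1)-\kappa)/(1+\kappa)$.
- If $X=0$, each of $\Delta$ edges separates them with probability at least $2\kappa/(1+\kappa)^2$.

Since $\kappa<\Delta-1$, the drift is always at least $c_0/|E|$. The increments are at most two in absolute value, and are nonzero with conditional probability at most $2\Delta/|E|$. For $0<u\le1/2$, each trade thus multiplies $\mathbb Ee^{-uX}$ by at most $1-(uc_0-8\Delta u^2)/|E|$. Taking $u$ small gives
$$\Pr[X=0\text{ after }T\text{ rounds}]\le e^{-c_1T}.\tag{9}$$

*Step 3: orienting a small set.* Put
$$R=2\Delta T,\qquad M=\Delta^{R+1},\qquad\gamma=\frac{e^{-T}}{2M^2},\qquad H=\Big\lfloor\frac{c_1T}{2\log\Delta}\Big\rfloor.$$
Suppose $|A|\le\delta N/M$. Let $A^+$ consist of the vertices within distance $R$ of $A$, so that $|A^+|\le M|A|\le\delta N$. We give every vertex $i$ a neighboring *parent* $p(i)$, working through the components of the graph induced on $A^+$.

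- In a tree component, direct all edges toward a vertex of degree at most one in the component, and give that vertex a parent outside $A^+$.
- In any other component, choose a connected spanning subgraph with exactly one cycle, and direct its edges toward and around the cycle.
- Outside $A^+$, choose parents arbitrarily.

Call the edges within $A^+$ that were not directed *extra*. Sparseness, applied to the union of the components containing cycles, bounds their number by $\gamma M|A|$. At most $e^{-T}|A|$ vertices lie within distance $R$ of an endpoint of an extra edge.

The *depth* of a token is its number of moves to a child minus its number of moves to a parent. Call a token *good* if:

- it starts farther than $R$ from every extra edge;
- it makes at most $R$ moves; and
- its depth never falls below $-H$.

A token makes more than $R$ moves with probability at most $e^{-\Delta T/3}$, by a Chernoff bound. A token satisfying the first condition sees one parent and $\Delta-1$ children until it has made $R$ moves. Up to that time, $(\kappa/(\Delta-1))^{\mathrm{depth}}$ is a supermartingale, because
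$$\kappa\Big(\frac{\Delta-1}\kappa-1\Big)+(\Delta-1)\Big(\frac\kappa{\Delta-1}-1\Big)=0.$$
By the maximal inequality, the expected number of tokens that are not good is at most
$$\Big(e^{-T}+e^{-\Delta T/3}+\big(\kappa/(\Delta-1)\big)^H\Big)|A|.\tag{10}$$

*Step 4: good tokens rarely meet.* Suppose a good token goes from $i$ to $j$ and ends at depth $n$. Its path, followed by $H+n$ parent steps from $j$, agrees up to cancellation of backtracks with $H$ parent steps from $i$. This follows by induction on its moves: a move to a parent uses up one of the appended steps, and a move to a child is cancelled by a new one.

There are two consequences. First, $p^H(i)=p^{H+n}(j)$, so for given $(j,n)$ there are at most $\Delta^H$ possible starting points. Second, two good tokens with the same $(i,j,n)$ end at the same point of the universal cover.

Let $P(i,j,n)$ be the probability, conditional on the edges drawn, that the token from $i$ is good and ends at $j$ with depth $n$. The second consequence and (9) give $\mathbb E\sum_{j,n}P(i,j,n)^2\le e^{-c_1T}$. The good tokens contribute $f^*(j)=\sum_{i\in A}\sum_nP(i,j,n)$ to $f_A(j)$. By the first consequence and Cauchy–Schwarz,
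$$\mathbb E\sum_jf^*(j)^2\le(2R+1)\Delta^He^{-c_1T}|A|\le(2R+1)e^{-c_1T/2}|A|.\tag{11}$$

*Step 5: conclusion.* For all large $T$, both (10) and (11) are at most $e^{-c_2T}|A|$. Markov's inequality, applied to $(f^*)^2$ and to $f_A-f^*$, gives
$$\mu(s)\le\frac{4e^{-c_2T}}{s^2}+\frac{2e^{-c_2T}}s\le\frac{6e^{-c_2T/2}}s\qquad\text{for }s\ge s_0:=e^{-c_2T/2}.$$
Set $\beta=\min\{1/4,\ c_2/(16\Delta)\}$ and $s_1=e^{4\Delta T}$. Use this estimate on $[s_0,s_1]$, and (8) elsewhere, to obtain
$$\int_0^\infty\mu(s)^{1-\beta}ds\le\frac{e^{-\beta c_2T/2}}\beta+\frac{6e^{-c_2T/8}}\beta+2e^{-\Delta T}.$$
Choose $T=T_0$ so large that the right side is at most $1/2$. This also fixes $M$ and $\gamma$, independently of $\delta$. By (7), inequality (6) holds whenever $|A|\le\delta N/M$.

For larger $A$, the bounds (8) show that the integral in (7) is at most $1/\beta+2e^{\Delta T_0}$. Also $(|A|/N)^{1-\beta}\le(M/\delta)^\beta|A|/N$. So (6) holds for every $A$, with
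$$B_0=\max\Big\{1,\ (M/\delta)^\beta\big(1/\beta+2e^{\Delta T_0}\big)\Big\}.\qquad∎$$
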